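# A structure preserving block Lanczos algorithm for computing the optical absorption tensor

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the structure preserving Lanczos procedure of Shao et al. for definite Bethe–Salpeter Hamiltonian matrices from one optical transition vector to an arbitrary block of them. For complex blocks, the two standard projections can produce spurious excitation energies inside the optical gap or above the spectrum. We exclude both by a correction of the last block of the Lanczos matrix that requires no spectral information. In exact arithmetic, $m+1$ block products ($m\ge2$) yield an approximate absorption tensor with positive semidefinite oscillator strengths, excitation energies between the smallest and the largest exact ones, and exact moments of orders $0,\dots,2m-2$. The algorithm uses short recurrences and has no serious breakdown. For two or more vectors and sufficiently large dimension, no deterministic algorithm with the same number of block products can guarantee these properties together with one more moment.

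## 1 Introduction

The absorption of light by an anisotropic or magnetic material depends on the polarization of the light, and is described by a tensor. When electron–hole interactions are modeled by the *Bethe–Salpeter equation* (BSE), this tensor is determined by a *Bethe–Salpeter Hamiltonian* (BSH) matrix

$$H=C_n\Omega,\qquad C_n=\begin{bmatrix}I_n&0\\0&-I_n\end{bmatrix},\qquad \Omega=\begin{bmatrix}A&B\\ \overline B&\overline A\end{bmatrix},\tag{1}$$

with $A^{\mathsf H}=A$ and $B^{\mathsf T}=B$. We only consider *definite* BSH matrices, for which $\Omega\succ0$. Their eigenvalues are $\pm\lambda_j$, where $0<\lambda_1\le\dots\le\lambda_n$ are the excitation energies.

Let the columns of a nonzero matrix $D\in\mathbb C^{n\times p}$ be optical transition vectors, for instance one for each Cartesian direction. Up to a physical constant, the *optical absorption tensor* is

$$\epsilon(\omega)=D_r^{\mathsf H}\,\delta(\omega I_{2n}-H)\,D_l,\qquad D_l=\begin{bmatrix}D\\ \overline D\end{bmatrix},\qquad D_r=C_nD_l.\tag{2}$$

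Its moments $\mu_j=D_r^{\mathsf H}H^jD_l$ are the sum rules of the system. Since $n$ is often too large for diagonalization, we seek an approximation

$$\hat\epsilon(\omega)=\sum_{j=1}^r\Big[c_jc_j^{\mathsf H}\,\delta(\omega-\theta_j)-\overline{c_jc_j^{\mathsf H}}\,\delta(\omega+\theta_j)\Big],\qquad 0<\theta_1\le\dots\le\theta_r,\quad c_j\in\mathbb C^p,\tag{3}$$

with $r\ll n$. The exact tensor has this form, which expresses the pairing of the eigenvalues and the positivity of the oscillator strengths. We impose two further requirements:

- all $\theta_j$ should lie in $[\lambda_1,\lambda_n]$, although this interval is not known;
- as many moments $\mu_0,\mu_1,\dots$ as possible should be reproduced.

For $p=1$ this problem was solved by Shao, da Jornada, Lin, Yang, Deslippe, and Louie [14, Theorems 2–4], whose procedure is equivalent to that of Grüning, Marini, and Gonze [7]. The solution depends on the Euclidean inner products between their Lanczos vectors being real [14, Theorem 3]. For a complex block this can fail at the outset, as $\operatorname{Im}(D^{\mathsf H}D)$ need not vanish. Separate runs on real combinations of the columns of $D$ only see the symmetric part of $\epsilon(\omega)$, and hence do not distinguish left from right circular polarization.

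Subsequent work has mainly addressed the eigenvalue problem. The single vector procedures have been equipped with thick restarts [1], and block Lanczos methods are available for real $A$ and $B$ [15]. For complex matrices, the $\Gamma$-Lanczos algorithm [8] and the block eigensolver in [13] orthogonalize in the indefinite $C$-inner product, where serious breakdown is possible; the latter falls back on the $\Omega$-inner product. As Section 5 shows, projection onto a block Krylov subspace in either inner product can violate our first requirement. We are not aware of an earlier block procedure that satisfies it for all complex data.

In this paper we construct such a procedure. Our main result, Theorem 1, holds for every definite $H$, every $D\ne0$, and every $m\ge2$. With $m+1$ block products it gives an approximation (3) that satisfies the first requirement, reproduces $\mu_0,\dots,\mu_{2m-2}$, and has the fewest terms compatible with these moments. The $\theta_j$'s interlace with the $\lambda_j$'s in product form, and termwise up to an index shift of $p$. For $p=1$ and even $m$ the shift disappears, and we recover the approximation and the interlacing theorem of [14] with the same number of products. For $p\ge2$ and large $n$, Theorem 3 shows that the order $2m-2$ is optimal among deterministic algorithms. Exact arithmetic is assumed throughout.

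Section 2 introduces a real form of the problem. Section 3 develops the algorithm, bounds its error, and relates it to existing procedures. Optimality is proved in Section 4, and Section 5 contains an example.

## 2 Preliminaries

### 2.1 Real form of definite Bethe–Salpeter Hamiltonian matrices

Following [14], we regard $\mathbb C^n$ as a real vector space of dimension $2n$. Spans are taken over $\mathbb R$ unless stated otherwise. Define the real linear operators

$$\mathcal Mu=Au+B\overline u,\qquad \mathcal Su=\mathrm i\,\mathcal Mu.$$

A *block product* is one application of $\mathcal M$ to a block of vectors. For blocks $U$ and $V$ we define the real matrices

$$\langle U,V\rangle_\Omega=\operatorname{Re}(U^{\mathsf H}\mathcal MV),\qquad \langle U,V\rangle_C=\operatorname{Im}(U^{\mathsf H}V).$$

Direct multiplication gives

$$\begin{bmatrix}U\\ \overline U\end{bmatrix}^{\mathsf H}\Omega\begin{bmatrix}V\\ \overline V\end{bmatrix}=2\langle U,V\rangle_\Omega,\qquad
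\begin{bmatrix}U\\ \overline U\end{bmatrix}^{\mathsf H}C_n\begin{bmatrix}V\\ \overline V\end{bmatrix}=2\mathrm i\langle U,V\rangle_C,\qquad
\mathrm iH\begin{bmatrix}V\\ \overline V\end{bmatrix}=\begin{bmatrix}\mathcal SV\\ \overline{\mathcal SV}\end{bmatrix}.\tag{4}$$

Thus $\langle\cdot,\cdot\rangle_\Omega$ is an inner product, while $\langle\cdot,\cdot\rangle_C$ is a symplectic form. From $\langle U,V\rangle_\Omega=\langle U,\mathcal SV\rangle_C$ we see that $\mathcal S$ is invertible and

$$\langle U,\mathcal S^{-1}V\rangle_\Omega=\langle U,V\rangle_C.\tag{5}$$

Therefore $\mathcal S^{-1}$ and $\mathcal S$ are skew-adjoint in the $\Omega$-inner product. Moreover, matrix elements of $\mathcal S^{-1}$ are available without solving linear systems.

Let $Q\in\mathbb C^{n\times2n}$ satisfy $\langle Q,Q\rangle_\Omega=I_{2n}$, and write $\mathcal SQ=QS$ and $D=QG$ with $S$ and $G$ real. By (4), $H$ is similar to the Hermitian matrix $-\mathrm iS$. In particular, the singular values of $S$ are $\lambda_1,\lambda_1,\dots,\lambda_n,\lambda_n$.

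Besides the Cauchy interlacing theorem, we need two classical facts [9, Section 3.3].

**(F1)** If $P_1$ and $P_2$ have orthonormal columns, the $j$th largest singular value of $P_1^{\mathsf T}FP_2$ is at most that of $F$.

**(F2)** (Weyl) The product of the moduli of any $\ell$ eigenvalues of a square matrix, counted with algebraic multiplicity, is at most the product of its $\ell$ largest singular values.

### 2.2 Optical absorption tensors

We identify (2) with the functional $\mathcal E(f)=\int f(\omega)\epsilon(\omega)\,\mathrm d\omega=D_r^{\mathsf H}f(H)D_l$, and define $\hat{\mathcal E}$ and $\hat\mu_j$ from (3) in the same way. Since $C_n=\Omega H^{-1}$, the identities (4) imply

$$\mathcal E(f)=2G^{\mathsf T}(-\mathrm iS)^{-1}f(-\mathrm iS)G,\qquad \mu_j=2(-\mathrm i)^{j-1}\langle D,\mathcal S^{j-1}D\rangle_\Omega.\tag{6}$$

Every expression of this kind has the structure (3).

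**Lemma 1.** *Let $\hat S\in\mathbb R^{2r\times2r}$ be skew-symmetric and nonsingular, and let $\hat G\in\mathbb R^{2r\times p}$. Let $z_1,\dots,z_r$ be orthonormal eigenvectors of $-\mathrm i\hat S$ for its positive eigenvalues $\theta_1\le\dots\le\theta_r$, and set $c_j=(2/\theta_j)^{1/2}\hat G^{\mathsf T}z_j$. Then the tensor (3) satisfies*

$$\hat{\mathcal E}(f)=2\hat G^{\mathsf T}(-\mathrm i\hat S)^{-1}f(-\mathrm i\hat S)\hat G.\tag{7}$$

*Proof.* As $\hat S$ is real, the remaining eigenpairs of $-\mathrm i\hat S$ are $(-\theta_j,\overline z_j)$. Inserting the spectral decomposition into the right-hand side of (7) gives $\sum_j\big[f(\theta_j)c_jc_j^{\mathsf H}-f(-\theta_j)\overline{c_jc_j^{\mathsf H}}\big]$. $\square$

Note that (3) is itself the absorption tensor of a definite BSH matrix of order $2r$, namely the one with $A=\operatorname{diag}\{\theta_1,\dots,\theta_r\}$ and $B=0$, with transition block $[c_1,\dots,c_r]^{\mathsf H}$.

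In practice $\delta$ is replaced by a Gaussian or Lorentzian function $g_\sigma$ of width $\sigma>0$. We denote the broadened tensors by $\epsilon_\sigma$ and $\hat\epsilon_\sigma$. For a linear polarization $x\in\mathbb R^p$ and $\omega>0$, the form (3) ensures that

$$x^{\mathsf T}\hat\epsilon_\sigma(\omega)x=\sum_{j=1}^r|x^{\mathsf T}c_j|^2\big[g_\sigma(\omega-\theta_j)-g_\sigma(\omega+\theta_j)\big]\ge0.$$

## 3 Absorption tensor for full BSE

### 3.1 Block Lanczos procedure in the $\Omega$-inner product

Let $\mathcal K_j=\operatorname{span}\{D,\mathcal SD,\dots,\mathcal S^{j-1}D\}$. The usual block Lanczos procedure [6], applied to the skew-adjoint operator $\mathcal S$, reads

$$D=U_1\Gamma_0,\qquad \mathcal SU_j=-U_{j-1}\Gamma_{j-1}^{\mathsf T}+U_j\Delta_j+U_{j+1}\Gamma_j,\qquad U_0=0.\tag{8}$$

Here $U_j\in\mathbb C^{n\times p_j}$, and $Q_j=[U_1,\dots,U_j]$ is an $\Omega$-orthonormal basis of $\mathcal K_j$. The matrices $\Delta_j$ are real and skew-symmetric, and the $\Gamma_j$ are real and have full row rank. Dependent vectors are thereby dropped, so that $p\ge p_1\ge p_2\ge\cdots$. We allow empty blocks, and write $s_j=\dim\mathcal K_j$.

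Fix $m\ge2$. There are two natural small matrices,

$$T=\langle Q_m,\mathcal SQ_m\rangle_\Omega,\qquad R=\langle Q_m,Q_m\rangle_C=\langle Q_m,\mathcal S^{-1}Q_m\rangle_\Omega.$$

Projection in the $\Omega$-inner product uses $\hat S=T$ in (7). This ensures $\theta_r\le\lambda_n$, but $T$ may be singular. Projection in the $C$-inner product uses $\hat S=R^{-1}$. This ensures $\theta_1\ge\lambda_1$, but $R$ may be singular. To obtain both bounds, we look for a section of $\mathcal S$ whose inverse is a section of $\mathcal S^{-1}$.

### 3.2 Structure preserving correction of the last block

We allow the test space to differ from $\mathcal K_m$, and choose it inside $\mathcal K_{m+1}$. Let

$$\underline T=\langle Q_{m+1},\mathcal SQ_m\rangle_\Omega,\qquad W=\langle Q_{m+1},\mathcal S^{-1}Q_m\rangle_\Omega.$$

The first $s_m$ rows of these matrices are $T$ and $R$, respectively. Since $\mathcal SQ_m=Q_{m+1}\underline T$, we have

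$$\underline T^{\mathsf T}W=\langle\mathcal SQ_m,\mathcal S^{-1}Q_m\rangle_\Omega=-I_{s_m}.\tag{9}$$

By (5), the first block column of $W$ consists of the matrices $Y_j=\operatorname{Im}(U_j^{\mathsf H}U_1)$. The last two of them determine the range of $W$.

**Lemma 2.** *The matrix $Y=\begin{bmatrix}Y_m\\Y_{m+1}\end{bmatrix}$ has rank $p_m$, and $\operatorname{range}(W)=\mathbb R^{s_{m-1}}\oplus\operatorname{range}(Y)$.*

*Proof.* The range of $W$ is the image of

$$\mathcal S^{-1}\mathcal K_m=\mathcal K_{m-1}+\operatorname{span}(\mathcal S^{-1}U_1)$$

under the map $v\mapsto\langle Q_{m+1},v\rangle_\Omega$. The first summand is mapped onto $\mathbb R^{s_{m-1}}\oplus\{0\}$, and the second onto the range of the first block column of $W$. This proves the formula for the range. By (9), $W$ has rank $s_m=s_{m-1}+p_m$, so $Y$ has rank $p_m$. $\square$

Let

$$Z=\begin{bmatrix}Z_1\\Z_2\end{bmatrix},\qquad Z_1\in\mathbb R^{p_m\times p_m},$$

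be an orthonormal basis of $\operatorname{range}(Y)$. Using a polar decomposition of $Z_1$, we multiply $Z$ from the right by an orthogonal matrix so that $Z_1$ becomes *symmetric positive semidefinite*. Factor $Z_1=LL^{\mathsf T}$, where $L\in\mathbb R^{p_m\times q}$ has full column rank; the case $q=0$ is allowed. With $L^+$ denoting the pseudoinverse, define

$$\hat S=\begin{bmatrix}\Delta_1&-\Gamma_1^{\mathsf T}\\ \Gamma_1&\ddots&\ddots\\ &\ddots&\Delta_{m-1}&-\Gamma_{m-1}^{\mathsf T}L\\ &&L^{\mathsf T}\Gamma_{m-1}&L^{\mathsf T}\Delta_mL+L^+Z_2^{\mathsf T}\Gamma_mL\end{bmatrix},\qquad \hat G=\begin{bmatrix}\Gamma_0\\0\\ \vdots\\0\end{bmatrix}.\tag{10}$$

Only the last block row and column of $T$ have been changed.

**Theorem 1.** *Let $H$ be a definite BSH matrix, let $0\ne D\in\mathbb C^{n\times p}$, and let $m\ge2$. Then $\hat S$ in (10) is skew-symmetric and nonsingular, of order $2r=\operatorname{rank}(R)\le mp$. The tensor (3) obtained from $(\hat S,\hat G)$ by Lemma 1 has the following properties.*

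*(a) All $\theta_j$ lie in $[\lambda_1,\lambda_n]$. More precisely,*

$$\prod_{j=1}^\ell\theta_j\ge\prod_{j=1}^\ell\lambda_j,\qquad \prod_{j=1}^\ell\theta_{r+1-j}\le\prod_{j=1}^\ell\lambda_{n+1-j},\qquad(1\le\ell\le r),\tag{11}$$

*and, with the convention that $\lambda_i=\lambda_1$ for $i<1$ and $\lambda_i=\lambda_n$ for $i>n$,*

$$\lambda_{j-p}\le\theta_j\le\lambda_{n-r+j+p},\qquad(1\le j\le r).\tag{12}$$

*(b) $\hat\mu_j=\mu_j$ for $0\le j\le2m-2$.*

*(c) Every tensor of the form (3) with these moments has at least $r$ terms.*

*(d) If the procedure breaks down, that is, $p_{m+1}=0$, then $\hat\epsilon=\epsilon$.*

*Proof.* Set

$$\tilde Z=\operatorname{diag}\{I_{s_{m-1}},Z\},\qquad \tilde L=\operatorname{diag}\{I_{s_{m-1}},L\},\qquad P=\tilde L\tilde L^{\mathsf T},\qquad F=\tilde Z^{\mathsf T}\underline T.$$

The square matrix $F$ agrees with $T$ except in its last block row, whose last two blocks are $Z_1\Gamma_{m-1}$ and $Z_1\Delta_m+Z_2^{\mathsf T}\Gamma_m$. As $L^+Z_1=L^{\mathsf T}$, the definition (10) says that $\hat S=\tilde L^+F\tilde L$.

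Lemma 2 gives $W=\tilde Z\tilde Z^{\mathsf T}W$, and so (9) becomes $F^{\mathsf T}(\tilde Z^{\mathsf T}W)=-I$. Hence $F$ is nonsingular, $W=-\tilde ZF^{-\mathsf T}$, and

$$F=\langle Q_{m+1}\tilde Z,\mathcal SQ_m\rangle_\Omega,\qquad F^{-\mathsf T}=-\langle Q_{m+1}\tilde Z,\mathcal S^{-1}Q_m\rangle_\Omega.\tag{13}$$

The first $s_m$ rows of $\tilde Z$ form the symmetric matrix $P$. Taking these rows of $W$, and using $R=-R^{\mathsf T}$, we find

$$R=-PF^{-\mathsf T}=F^{-1}P.$$

It follows that $FP=-PF^{\mathsf T}$. This identity shows that $FP$ is skew-symmetric, and therefore so is $\hat S=\tilde L^+(FP)(\tilde L^+)^{\mathsf T}$. It also shows that $\operatorname{range}(P)=\operatorname{range}(\tilde L)$ is invariant under $F$, so that

$$F\tilde L=\tilde L\hat S.\tag{14}$$

Since $F\tilde L$ has full column rank, $\hat S$ is nonsingular and thus has even order $2r$. Finally,

$$R=F^{-1}\tilde L\tilde L^{\mathsf T}=\tilde L\hat S^{-1}\tilde L^{\mathsf T},\tag{15}$$

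which gives $2r=\operatorname{rank}(R)\le s_m\le mp$.

(a) Both $Q_m$ and $Q_{m+1}\tilde Z$ are $\Omega$-orthonormal. By (13) and (F1), the singular values of $F$ in decreasing order are bounded above by $\lambda_n,\lambda_n,\lambda_{n-1},\lambda_{n-1},\dots$, and those of $F^{-1}$ by $\lambda_1^{-1},\lambda_1^{-1},\lambda_2^{-1},\lambda_2^{-1},\dots$. By (14), the numbers $\pm\mathrm i\theta_j$ occur among the eigenvalues of $F$, multiplicities included. Applying (F2) to $2\ell$ eigenvalues of $F^{-1}$ and of $F$ yields (11). The case $\ell=1$ gives $\lambda_1\le\theta_1$ and $\theta_r\le\lambda_n$.

Deleting the last $q$ rows and columns of $\hat S$ leaves

$$T'=\langle Q_{m-1},\mathcal SQ_{m-1}\rangle_\Omega.$$

By (15), the same deletion in $\hat S^{-1}$ leaves $\langle Q_{m-1},\mathcal S^{-1}Q_{m-1}\rangle_\Omega$. Let $i\ge1$ and $i+q\le r$. By Cauchy interlacing, the $(i+q)$th largest eigenvalue of $-\mathrm i\hat S$ is at most the $i$th largest eigenvalue of $-\mathrm iT'$, which in turn is at most that of $-\mathrm iS$. Thus $\theta_{r+1-i-q}\le\lambda_{n+1-i}$. The same argument for the inverses gives $\theta_{i+q}\ge\lambda_i$. Together with $q\le p$ and $\theta_j\in[\lambda_1,\lambda_n]$, these inequalities prove (12).

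(b) By (6) and (7), we must show that

$$\hat G^{\mathsf T}\hat S^\ell\hat G=\langle D,\mathcal S^\ell D\rangle_\Omega,\qquad(-1\le\ell\le2m-3).$$

Since $m\ge2$, (15) shows that the leading block of $\hat S^{-1}$ is $\langle U_1,\mathcal S^{-1}U_1\rangle_\Omega$. This settles $\ell=-1$.

Let $G'$ consist of the first $s_{m-1}$ rows of $\hat G$. For $0\le i\le m-2$, block tridiagonality gives

$$\mathcal S^iD=Q_{m-1}(T')^iG',\qquad \hat S^i\hat G=\begin{bmatrix}(T')^iG'\\0\end{bmatrix}.$$

Every $\ell\in\{0,\dots,2m-3\}$ can be written as $i+\eta+i'$ with $0\le i,i'\le m-2$ and $\eta\in\{0,1\}$. By skew-symmetry, both sides of the required identity equal $(-1)^i\big((T')^iG'\big)^{\mathsf T}(T')^\eta\big((T')^{i'}G'\big)$.

(c) Write $[D,\mathcal SD,\dots,\mathcal S^{m-1}D]=Q_m\Xi$, where $\Xi$ is real and has full row rank. As $C_nH=H^{\mathsf H}C_n$, we have $\mu_{i+j}=(H^iD_l)^{\mathsf H}C_n(H^jD_l)$. By (4), the block Hankel matrix $[\mu_{i+j}]_{i,j=0}^{m-1}$ equals $2\mathrm i\,\Xi^{\mathsf T}R\,\Xi$ up to a unitary diagonal scaling, and so has rank $2r$. Each term of a tensor (3) contributes a matrix of rank at most two to its block Hankel matrix. Hence at least $r$ terms are needed.

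(d) If $p_{m+1}=0$, then $Z=Z_1$ is orthogonal and positive semidefinite, so $Z_1=I$. Therefore $F=T$ and $\hat S=\tilde L^{\mathsf T}T\tilde L$, where $\tilde L$ is orthogonal and $\tilde L\hat G=\hat G$. Since $\mathcal SQ_m=Q_mT$ and $D=Q_m\hat G$, the functionals (6) and (7) coincide. $\square$

Algorithm 1 collects the steps. It performs $m+1$ block products of width at most $p$. Apart from $U_1$, only the most recent blocks are kept, so $O(p)$ vectors of length $n$ are stored.

---

**Algorithm 1** Block Lanczos algorithm for the optical absorption tensor.

**Input:** A definite BSH matrix $H$, a nonzero block $D\in\mathbb C^{n\times p}$, and $m\ge2$.
**Output:** The energies $\theta_j$ and the vectors $c_j$ in (3).

1. $U_0\leftarrow0$, $\tilde U\leftarrow D$.
2. **for** $j=1,\dots,m+1$ **do**
3. $\quad V\leftarrow A\tilde U+B\overline{\tilde U}$.
4. $\quad$Factor $\operatorname{Re}(\tilde U^{\mathsf H}V)=\Gamma_{j-1}^{\mathsf T}\Gamma_{j-1}$ with $\Gamma_{j-1}$ real and of full row rank.
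5. $\quad U_j\leftarrow\tilde U\Gamma_{j-1}^+$, $\;V\leftarrow V\Gamma_{j-1}^+$, $\;\Delta_j\leftarrow-\operatorname{Im}(V^{\mathsf H}V)$.
6. $\quad\tilde U\leftarrow\mathrm iV-U_j\Delta_j+U_{j-1}\Gamma_{j-1}^{\mathsf T}$.
7. **end for**
8. Compute $Z$ and $L$ from $Y=\operatorname{Im}([U_m,U_{m+1}]^{\mathsf H}U_1)$.
9. Form (10), and obtain $\theta_j$ and $c_j$ from Lemma 1.

---

### 3.3 Estimation of the absorption tensor

Theorem 1 makes the usual error analysis of positive quadrature rules available. Because no $\theta_j$ lies in the gap, the analysis also covers functions that are singular there. An example is $f(t)=1/t$, which gives the static response $\mu_{-1}$.

**Theorem 2.** *Under the assumptions of Theorem 1, let $\Sigma=[-\lambda_n,-\lambda_1]\cup[\lambda_1,\lambda_n]$. For every function $f$ on $\Sigma$ and every polynomial $h$ of degree at most $2m-2$,*

$$\|\mathcal E(f)-\hat{\mathcal E}(f)\|_2\le2\|\mu_1\|_2\,\sup_{t\in\Sigma}\frac{|f(t)-h(t)|}{|t|}.\tag{16}$$

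*In particular,*

$$\|\mu_{-1}-\hat\mu_{-1}\|_2\le\frac{4\|\mu_1\|_2}{\lambda_1^2}\left(\frac{\lambda_n-\lambda_1}{\lambda_n+\lambda_1}\right)^{m-1},\tag{17}$$

*and, for the Lorentzian function $g_\sigma(t)=\sigma/\big(\pi(t^2+\sigma^2)\big)$ and all real $\omega$,*

$$\|\epsilon_\sigma(\omega)-\hat\epsilon_\sigma(\omega)\|_2\le\frac{2\|\mu_1\|_2}{\pi\sigma\sqrt{\omega^2+\sigma^2}\,\sinh\!\big((2m-2)\operatorname{arsinh}(\sigma/\lambda_n)\big)}.\tag{18}$$

*Proof.* By Theorem 1(b), the error equals $\mathcal E(f-h)-\hat{\mathcal E}(f-h)$, and $2G^{\mathsf T}G=\mu_1=2\hat G^{\mathsf T}\hat G$. The Hermitian matrices $-\mathrm iS$ and $-\mathrm i\hat S$ have their spectra in $\Sigma$. Hence (16) follows from (6) and (7).

The standard Chebyshev bound provides a polynomial $\varphi$ of degree $m-1$ with $\varphi(0)=1$ and $|\varphi|\le2\big((\lambda_n-\lambda_1)/(\lambda_n+\lambda_1)\big)^{m-1}$ on $[\lambda_1^2,\lambda_n^2]$. Taking $h(t)=\big(1-\varphi(t^2)\big)/t$ proves (17).

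Next let $z=\omega\pm\mathrm i\sigma$, and define the polynomial $\chi$ by $\chi(\lambda_n\cos\xi)=\cos\big((2m-2)\xi\big)$. For $f(t)=1/(z-t)$ we take

$$h(t)=\frac1z+\frac tz\cdot\frac{1-\chi(t)/\chi(z)}{z-t},\qquad\text{so that}\qquad\frac{f(t)-h(t)}t=\frac{\chi(t)}{z(z-t)\chi(z)}.$$

If $z=\lambda_n\cos\xi$, then $\sinh|\operatorname{Im}\xi|\ge\sigma/\lambda_n$ and $|\chi(z)|\ge\sinh\big((2m-2)|\operatorname{Im}\xi|\big)$. On $\Sigma$ we have $|\chi(t)|\le1$ and $|z-t|\ge\sigma$. Since $g_\sigma(\omega-t)$ is the difference of the two functions $f$ divided by $2\pi\mathrm i$, (18) follows from (16). $\square$

### 3.4 Connection with other Lanczos procedures

In the cases treated previously, the correction vanishes.

**Corollary 1.** *In Theorem 1, let $m=2k$, and suppose that $p=1$ or that $A$, $B$, and $D$ are real. Then $Z_1=I$, and the choice $L=I$ gives $\hat S=T=R^{-1}$. The moments $\mu_0,\dots,\mu_{2m}$ are reproduced, and*

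$$\lambda_j\le\theta_j\le\lambda_{n-r+j},\qquad(1\le j\le r).\tag{19}$$

*Proof.* Let $\mathcal V_0$ and $\mathcal V_1$ be spanned by the blocks $\mathcal S^jD$ with even and odd $j\in\mathbb Z$, respectively. These spaces are $\Omega$-orthogonal. For $p=1$ this holds because odd powers of $\mathcal S$ are skew-adjoint. For real data it holds because $\mathcal V_0\subset\mathbb R^n$ and $\mathcal V_1\subset\mathrm i\mathbb R^n$, and $\mathcal M$ preserves both $\mathbb R^n$ and $\mathrm i\mathbb R^n$.

Induction in (8) now shows that $\Delta_j=0$ and that the blocks $U_j$ alternate between $\mathcal V_0$ and $\mathcal V_1$. Hence $Y_{2k+1}=\langle U_{2k+1},\mathcal S^{-1}U_1\rangle_\Omega=0$, which gives $Z_1=I$ and $Z_2=0$. By (10) and (15), $\hat S=F=T=R^{-1}$. The singular value bounds for $F$ and $F^{-1}$ in the proof of Theorem 1(a) become (19). The proof of Theorem 1(b) applies with $T$ in place of $T'$ and gives two more moments. $\square$

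For $p=1$ without breakdown we have $r=k$. The measure with masses $\theta_j|c_j|^2$ at the nodes $\theta_j^2$ then reproduces the first $2k$ moments of its exact counterpart, and is therefore the $k$-point Gauss rule. This is the approximation (29) in [14], and (19) is Theorem 4 there. Algorithm 1 and Algorithm 4 of [14] both apply $\mathcal M$ exactly $2k+1$ times.

In general, the eigenvalues of $-\mathrm iT$ are Ritz values. Those of $-\mathrm iR^{-1}$ are dual harmonic Ritz values in the sense of Beattie [2]; that harmonic approximations avoid a gap around the origin is well known [12]. When $R$ is nonsingular, (15) reads $\hat S=\tilde L^{\mathsf T}R^{-1}\tilde L$, so our correction rescales the last block of the harmonic approximation.

The idea of modifying the end of a Lanczos matrix goes back to Golub's construction of Radau and Lobatto rules [5]; see also [3, 6]. Those rules require prescribed nodes, whereas (10) uses only the Lanczos data. The generalized averaged Gauss rule used in [14] also needs no prescribed nodes, but its nodes can leave the spectral interval [4].

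## 4 Optimality of the number of moments

Theorem 1 reproduces two moments fewer than Corollary 1. We now show that this loss cannot be avoided. We first turn real symmetric pencils into BSH matrices, and then construct two pencils that cannot be distinguished by $m+1$ block products.

### 4.1 BSH matrices from symmetric pencils

Let $\tilde C,\tilde\Omega\in\mathbb R^{n\times n}$ be symmetric, with $\tilde C$ nonsingular and $\tilde\Omega\succ0$, and put $X=\tilde C^{-1}\tilde\Omega$. Let $\mathcal V$ be $\mathbb C^n$ equipped with the symplectic form $\operatorname{Im}(u^{\mathsf H}\tilde Cv)$. Real symplectic spaces of equal dimension are isomorphic, so there exist real linear symplectic bijections $\Phi\colon(\mathbb C^n,\langle\cdot,\cdot\rangle_C)\to\mathcal V$.

**Lemma 3.** *For every such $\Phi$ there is a definite BSH matrix with*

$$\langle u,v\rangle_\Omega=\operatorname{Re}\big((\Phi u)^{\mathsf H}\tilde\Omega\,\Phi v\big),\qquad \mathcal S=\Phi^{-1}(\mathrm iX)\Phi.$$

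*Its excitation energies are the moduli of the eigenvalues of $X$. If $e\in\mathbb R^n$, $\Phi D=[e,\mathrm ie]$, and $x=\frac12[1,-\mathrm i]^{\mathsf T}$, then $x^{\mathsf H}\mu_jx=e^{\mathsf T}\tilde CX^je$ for all $j\ge0$.*

*Proof.* Every real inner product on $\mathbb C^n$ can be written as $\operatorname{Re}\big(u^{\mathsf H}(Av+B\overline v)\big)$, and its symmetry means that $A^{\mathsf H}=A$ and $B^{\mathsf T}=B$. The first identity in (4), applied to an orthonormal basis, gives $\Omega\succ0$.

The operator $\mathcal S$ is determined by $\langle u,v\rangle_\Omega=\langle u,\mathcal Sv\rangle_C$. Since $\operatorname{Re}(u^{\mathsf H}\tilde\Omega v)=\operatorname{Im}(u^{\mathsf H}\tilde C\,\mathrm iXv)$, it has the stated form. Each eigenvalue $\xi$ of $X$ is real and contributes the pair $\pm\mathrm i\xi$ to the real operator $\mathrm iX$.

With $z=[1,\mathrm i]^{\mathsf T}$, formula (6) gives

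$$\mu_j=2(-\mathrm i)^{j-1}\big(e^{\mathsf T}\tilde CX^je\big)\operatorname{Re}\big(\mathrm i^{j-1}\overline zz^{\mathsf T}\big).$$

The last assertion follows from $z^{\mathsf T}x=1$ and $z^{\mathsf H}x=0$. $\square$

Our pencils consist of Hankel matrices.

**Lemma 4.** *Let $N\ge3$. There exist numbers $0<a<3<b$, real numbers $\nu_0,\dots,\nu_{2N}$, and two values $\tau'$, $\tau''$ of $\nu_{2N+1}=\tau$ such that the matrices*

$$\tilde C=[\nu_{i+j}]_{i,j=0}^N,\qquad\tilde\Omega_\tau=[\nu_{i+j+1}]_{i,j=0}^N$$

*have the following properties.*

*(a) All leading principal submatrices of $\tilde C$ are nonsingular, and $\tilde\Omega_{\tau'},\tilde\Omega_{\tau''}\succ0$.*

*(b) All eigenvalues of $\tilde C^{-1}\tilde\Omega_{\tau'}$ have modulus greater than $a$, and all eigenvalues of $\tilde C^{-1}\tilde\Omega_{\tau''}$ have modulus less than $b$.*

*(c) There is a real polynomial $f(t)=\sum_jf_jt^j$ of degree $2N-3$ such that $f(t)/t\ge0$ for $a\le|t|\le b$, but $\sum_jf_j\nu_j<0$.*

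*Proof.* Let $b=\sqrt{13}$ and $t_1=2$, and choose distinct $t_2,\dots,t_{N-2}\in(2,3)$. Set

$$\varphi(t)=\prod_{i=2}^{N-2}(t-t_i),\qquad\psi(t)=(t-2)\varphi(t),\qquad
\rho=\kappa\sum_{i=1}^{N-2}\delta_{t_i}+\frac{\delta_{-3}}{\psi(-3)^2}+\frac{\delta_4}{\psi(4)^2}.$$

Consider the quadratic form $\int(b^2-t^2)h^2\,\mathrm d\rho$ on real polynomials $h$ of degree at most $N-2$. The part multiplied by $\kappa$ is positive semidefinite, with kernel $\operatorname{span}\{\psi\}$. At $h=\psi$ the other part equals $4-3>0$. We can therefore fix $\kappa>0$ so large that

$$\int(b^2-t^2)h^2\,\mathrm d\rho>0,\qquad(h\ne0,\ \deg h\le N-2).\tag{20}$$

Let $\nu_j=\int t^{j-1}\,\mathrm d\rho$ for $0\le j\le2N-1$, and let $f(t)=(t-a)(b^2-t^2)\varphi(t)^2$. Then $f(t)/t\ge0$ for $a\le|t|\le b$. For $a=2$ we have

$$\sum_jf_j\nu_j=\sum_{t\in\{-3,4\}}\frac{13-t^2}{t(t-2)}=\frac4{15}-\frac38<0.$$

Fix $a\in(0,2)$ so close to $2$ that this sum remains negative.

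For $\ell=0,1,2$, put $K_\ell=[\nu_{i+j+\ell}]_{i,j=0}^{N-1}$. The measure $\rho$ has $N$ atoms, and $1\pm a/t>0$ at each of them. Hence $K_1\pm aK_0\succ0$, and in particular $K_1\succ0$.

It remains to choose $\nu_{2N}$, which occurs only in the last diagonal entry of $K_2$. We use a finite dimensional case of Kreĭn's norm preserving extension [10]. In the basis of orthonormal polynomials of $\rho$, the forms $K_1$ and $K_2$ become

$$I_N\qquad\text{and}\qquad\begin{bmatrix}J_0&y\\y^{\mathsf T}&\alpha\end{bmatrix},$$

where $\alpha$ can be given any real value by the choice of $\nu_{2N}$. Condition (20) states that $J_0^2+yy^{\mathsf T}\prec b^2I$. Consequently $bI\pm J_0\succ0$ and

$$y^{\mathsf T}(bI-J_0)^{-1}y+y^{\mathsf T}(bI+J_0)^{-1}y=2b\,y^{\mathsf T}(b^2I-J_0^2)^{-1}y<2b.$$

Thus some $\alpha$ satisfies $b\pm\alpha>y^{\mathsf T}(bI\pm J_0)^{-1}y$ for both signs. By taking Schur complements we have now arranged that

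$$K_1\pm aK_0\succ0,\qquad bK_1\pm K_2\succ0,\qquad\sum_jf_j\nu_j<0.\tag{21}$$

These conditions are open in $(\nu_0,\dots,\nu_{2N})$, and each leading principal minor of $\tilde C$ is a nonzero polynomial in these variables. After a small perturbation, (21) holds and none of the minors vanishes.

Write $\tilde\Omega_\tau=\begin{bmatrix}K_1&v\\v^{\mathsf T}&\tau\end{bmatrix}$. This matrix is positive definite for $\tau>\tau_0:=v^{\mathsf T}K_1^{-1}v$. As $\tau\to\infty$, its inverse tends to $\operatorname{diag}\{K_1^{-1},0\}$. The eigenvalues of $\tilde\Omega_\tau^{-1}\tilde C$ therefore tend to zero and to the eigenvalues of $K_1^{-1}K_0$. By (21) these have modulus less than $1/a$, so any sufficiently large $\tau'$ is suitable.

Let $E$ consist of the last $N$ columns of $I_{N+1}$. The Hankel structure gives $[K_1,v]=E^{\mathsf T}\tilde C$ and $K_2=E^{\mathsf T}\tilde CE$. Hence

$$\tilde C^{-1}\tilde\Omega_{\tau_0}=\tilde C^{-1}[K_1,v]^{\mathsf T}K_1^{-1}[K_1,v]=EK_1^{-1}E^{\mathsf T}\tilde C.$$

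The nonzero eigenvalues of this matrix are those of $K_1^{-1}K_2$, which have modulus less than $b$ by (21). Any $\tau''>\tau_0$ sufficiently close to $\tau_0$ is therefore suitable. $\square$

### 4.2 A bound for adaptive algorithms

Consider a deterministic algorithm that receives $D$ and accesses $H$ only through block products of width at most $w$. The blocks are arbitrary and may depend on all earlier results. We have $2Au=\mathcal Mu-\mathrm i\mathcal M(\mathrm iu)$ and $2B\overline u=\mathcal Mu+\mathrm i\mathcal M(\mathrm iu)$. Products with $A$, $B$, $H$, and $H^{\mathsf H}$ are thus covered by enlarging $w$ by a factor of four.

**Theorem 3.** *Let $m\ge2$, $p\ge2$, $w\ge1$, and $n>2(m+1)(w+1)$. There is no deterministic algorithm that uses $m+1$ block products of width at most $w$ and returns, for every definite BSH matrix of order $2n$ and every nonzero $D\in\mathbb C^{n\times p}$, a tensor (3), with any number of terms, such that*

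$$\theta_1,\dots,\theta_r\in[\lambda_1,\lambda_n]\qquad\text{and}\qquad\hat\mu_j=\mu_j\quad(0\le j\le2m-1).$$

*Proof.* We adapt the resisting oracle argument of Nemirovsky and Yudin [11], using symplectic maps in place of orthogonal ones. It suffices to treat $p=2$, since zero columns can be appended to $D$. We regard $\mathcal Su=\mathrm i\mathcal Mu$ as the answer to a query $u$.

Apply Lemma 4 with $N=m+1$. Let $\ell=n-N-1\ge2Nw+N$, and enlarge the two pencils to $\tilde C\oplus I_\ell$ and $\tilde\Omega_\tau\oplus3I_\ell$, where $\tau\in\{\tau',\tau''\}$. As $a<3<b$, property (b) is retained. Let $X_\tau$ and $\mathcal V=\mathbb C^{N+1}\oplus\mathbb C^\ell$ be as in Section 4.1. Denote the unit vectors of $\mathbb C^{N+1}$ by $e_0,\dots,e_N$, and set

$$\mathcal W_j=\operatorname{span}_{\mathbb C}\{e_0,\dots,e_j\}\oplus\mathbb C^\ell,\qquad(0\le j\le N).$$

These are symplectic subspaces by Lemma 4(a). The Hankel structure gives $X_\tau e_j=e_{j+1}$ for $j<N$. Thus, for $j<N$, the operator $\mathrm iX_\tau$ maps $\mathcal W_j$ into $\mathcal W_{j+1}$ and does not depend on $\tau$ there.

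Fix a symplectic bijection $\Phi_0\colon\mathbb C^n\to\mathcal V$ and let $D=\Phi_0^{-1}[e_0,\mathrm ie_0]$. We construct symplectic bijections $\Phi_1,\dots,\Phi_N$ with $\Phi_jD=[e_0,\mathrm ie_0]$ and the following property. On the two BSH matrices defined by $\Phi_j$ through Lemma 3, the first $j$ block products have identical queries and answers, and $\Phi_j$ maps these queries into $\mathcal W_{j-1}$. The answers are then mapped into $\mathcal W_j$. For $j=0$ the property is vacuous.

Suppose $\Phi_j$ has been constructed and $j<N$. The next queries $u_1,\dots,u_w$ are the same for both matrices. Split $\Phi_ju_i=v_i+v_i'$, with $v_i\in\mathcal W_j$ and $v_i'$ in the symplectic complement $\mathcal W_j^\perp$, which has real dimension $2(N-j)$. Let $\mathcal G\subset\mathcal W_j$ consist of the $v_i$ and of the images under $\Phi_j$ of the columns of $D$ and of all earlier queries and answers.

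At most $2Nw$ vectors of $\mathcal G$ have a nonzero component in $\mathbb C^\ell$. Hence some complex subspace $\mathcal F\subset\mathbb C^\ell$ of dimension $N-j$ is orthogonal to all these components. The symplectic subspaces $\mathcal F$ and $\mathcal W_j^\perp$ have equal dimension, and are symplectically orthogonal to each other and to $\mathcal G$. Let $\Psi$ interchange them by a symplectic isomorphism and its inverse, and act as the identity on the symplectic complement of their sum.

Put $\Phi_{j+1}=\Psi\Phi_j$. Since $\Psi$ fixes every vector of $\mathcal G$, the image of $D$ and all earlier queries and answers are unchanged. The new queries are mapped to $v_i+\Psi v_i'\in\mathcal W_j$, so their answers do not depend on $\tau$. This completes the construction.

The algorithm returns the same tensor for the two matrices defined by $\Phi_N$. If it succeeds on both, Lemma 4(b) forces $a<\theta_j<b$ for all $j$. For $f$ from Lemma 4(c) and $x$ from Lemma 3, we obtain

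$$x^{\mathsf H}\hat{\mathcal E}(f)x=\sum_{j=1}^r\Big[f(\theta_j)|x^{\mathsf H}c_j|^2-f(-\theta_j)|x^{\mathsf H}\overline c_j|^2\Big]\ge0.$$

On the other hand, $X_\tau$ is self-adjoint with respect to $\tilde C\oplus I_\ell$, so Lemma 3 gives $x^{\mathsf H}\mu_{i+j}x=e_i^{\mathsf T}\tilde Ce_j=\nu_{i+j}$ for $0\le i,j\le N$. As $\deg f=2m-1$, the moment conditions imply $x^{\mathsf H}\hat{\mathcal E}(f)x=\sum_jf_j\nu_j<0$. This is a contradiction. $\square$

## 5 A computational example

The following example, with $n=3$ and $p=m=2$, can be evaluated in closed form. In Lemma 3 take $\tilde\Omega=I_3$, $e=[1,0,0]^{\mathsf T}$, and

$$\tilde C^{-1}=X=\begin{bmatrix}1&1&0\\1&1&1\\0&1&\alpha\end{bmatrix},\qquad\alpha\ge0.$$

Then $\det X=-1$ and $X^{-1}e=[1-\alpha,\alpha,-1]^{\mathsf T}$. Number the unit vectors $e_1,e_2,e_3$, and let $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. The procedure (8) gives

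$$\Phi U_j=\mathrm i^{j-1}[e_j,\mathrm ie_j],\qquad\Gamma_0=\Gamma_1=\Gamma_2=I_2,\qquad\Delta_1=\Delta_2=J,\qquad Y_2=-\alpha I_2,\qquad Y_3=-J.$$

Hence $Z_1=cI_2$ and $Z_2=sJ$, where $(c,s)=(\alpha,1)/\sqrt{1+\alpha^2}$. For $\alpha>0$, the energies obtained from $T$, $R^{-1}$, and $\hat S$ are the moduli of the eigenvalues of

$$\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad\begin{bmatrix}1&1\\1&1-1/\alpha\end{bmatrix},\qquad\begin{bmatrix}1&\sqrt c\\ \sqrt c&c-s\end{bmatrix},$$

respectively. For $\alpha=7/24$ the results are as follows.

| Method | Energies | Rounded values |
|---|---|---|
| Exact | $2/3$, $(\sqrt{553}\pm13)/16$ | 0.657, 0.667, 2.282 |
| Projection in the $\Omega$-inner product | $0$, $2$ | 0, 2 |
| Projection in the $C$-inner product | $(\sqrt{193}\pm5)/7$ | 1.270, 2.699 |
| Algorithm 1 | $(\sqrt{616}\pm4)/25$ | 0.833, 1.153 |

The first projection produces a zero energy for every $\alpha$, so that (7) is undefined. The second produces an energy above $\lambda_n$. As $\alpha\to0$ this energy tends to infinity, while the exact energies stay bounded. At $\alpha=0$ the matrix $R$ is singular. Algorithm 1 then has $q=0$ and returns the single energy $\theta_1=1$, which still reproduces $\mu_0$, $\mu_1$, and $\mu_2$.

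## 6 Concluding remarks

We have extended the structure preserving Lanczos procedure of [14] to arbitrary complex blocks of transition vectors for definite BSH matrices. The key step is a choice of test space for which the projected matrix is a section of $\mathcal S$ and its inverse is a section of $\mathcal S^{-1}$. The resulting approximation keeps the pairing and the positivity of the absorption tensor, and stays within the exact range of excitation energies. For $p\ge2$ and sufficiently large $n$, its order is the highest that a deterministic algorithm can guarantee under these constraints with the same number of block products.

Several questions remain. For general complex blocks we have proved (11) and (12), but not the unshifted inequalities (19). We have not combined the correction with generalized averaged Gauss quadrature. Finally, the effect of rounding errors, especially on the rank decisions in Algorithm 1, needs to be analyzed and tested on realistic systems.
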